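# An Exact Tail Criterion for the Entropy Regularized Optimal Transport Independence Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy regularized optimal transport independence criterion (ETIC) uses an unbounded cost, and its known guarantees ask both variables to have light tails. We determine how heavy the tails may be. Given envelopes for the two marginal tails, we find a necessary and sufficient condition for the ETIC permutation test to be consistent against every dependent law on Hilbert space. Two finite means suffice. So does one finite variance, with no assumption on the other variable. We prove a non-asymptotic power bound that does not involve the dimension. When the condition fails, we construct a fixed alternative against which the power tends to zero along a subsequence, at every level. On the real line, the test is already inconsistent for Cauchy marginals.

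## 1 Introduction

A nonparametric independence test is expected to detect any dependence once the sample is large enough. Whether it does can depend on the tails of the data. The Hilbert–Schmidt independence criterion with Gaussian kernels needs no moments (Gretton et al., 2007). The usual theory of distance covariance assumes finite means (Székely et al., 2007; Lyons, 2013).

Optimal transport gives another family of criteria, which measure the cost of moving the joint law to the product of its marginals (Móri and Székely, 2020; Nies et al., 2021; Catalano and Lavenant, 2025). Liu, Pal and Harchaoui (2022) introduced the entropy regularized member of this family, ETIC. For the quadratic cost, they bounded its estimation error for sub-Gaussian data and showed that its power tends to one for bounded data. Their constants depend on the dimension.

A quadratic cost seems to require two finite variances. However, their statistic compares the $n$ observed pairs with all $n^2$ recombined pairs, and these two measures have exactly the same marginals. An observation that is extreme in one coordinate can therefore be transported by moving only its other coordinate. This raises the question studied here: *which tails does the ETIC test tolerate?*

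The answer depends on the smaller of the two norms. Let $R_1,R_2$ be independent random variables whose tails bound those of $\|X\|,\|Y\|$. We show that the test is consistent for all such pairs if and only if
$$
\lim_{s\to\infty}\mathbb E\big[\min\{R_1,R_2,e^s\}^2\,;\ \max\{R_1,R_2\}>s\big]=0. \tag{$\star$}
$$
The exponential comes from the regularization. At sample size $n$, it controls observations of norm up to about $\sqrt{\log n}$ in any dimension. Pairs whose smaller norm exceeds $n$ are unlikely to occur. Condition $(\star)$ says that the scales in between contribute nothing in the limit.

**Outline.** Section 2 defines the test and the tail classes. Section 3 states the results and sketches their proofs. Section 4 gives examples. Complete proofs are in the appendices.

**Related Work.** The bounds of Liu et al. (2022) build on the sub-Gaussian theory of Mena and Niles-Weed (2019). Goldfeld et al. (2024) found the null limit of ETIC for compact supports. For general entropic transport, González-Sanz and Hundrieser (2023) treat bounded costs, and Rigollet and Stromme (2025) give dimension-free rates for bounded supports. Continuity of the entropic cost in the 2-Wasserstein distance (Eckstein and Nutz, 2022) yields convergence when both variances are finite. The unregularized rates of Staudt and Hundrieser (2023) also assume moments of the cost. Ghosal et al. (2022) prove stability without moments, but for optimal couplings rather than costs. We know of no earlier necessary condition for consistency of the ETIC test.

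Several ingredients come from earlier work. The coupling that moves one coordinate at a time appears in the upper bounds of Móri and Székely (2020) and Nies et al. (2021). Concavity of the self-transport cost is due to Feydy et al. (2019), and Proposition 2 starts from a kernel lower bound of Séjourné et al. (2019). Our counterexample uses the insensitivity of Sinkhorn scaling to orthogonal noise (Landa et al., 2021). Nies et al. (2021) observed numerically that an unregularized transport test can have power below its level. The likelihood calculation in Appendix D is of the kind used for broken samples (Bai and Hsing, 2005).

## 2 The ETIC Test without Moment Assumptions

**Notation.** The variables $X$ and $Y$ take values in $\ell^2$, which contains every Euclidean space. For $z=(x,y)$, put
$$c(z,z')=\|x-x'\|^2+\|y-y'\|^2,\qquad m(z)=\|x\|\wedge\|y\|.$$
We write $P[f]=\int f\,dP$ and $\chi_P(\omega)=P[e^{i\langle\omega,\cdot\rangle}]$. Shannon entropy is denoted by $\mathsf H$. "With high probability" means with probability tending to one.

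**ETIC.** For finitely supported probability measures $P,Q$, let
$$S(P,Q)=\min_{\pi\in\Pi(P,Q)}\big\{\pi[c]+\mathrm{KL}(\pi\|P\otimes Q)\big\},$$
$$\bar S(P,Q)=S(P,Q)-\tfrac12S(P,P)-\tfrac12S(Q,Q),$$
where $\Pi(P,Q)$ is the set of couplings. The KL term is the mutual information of $\pi$. The minimum without it is denoted by $\mathrm{OT}(P,Q)$.

Given an i.i.d. sample from $P_{XY}$ and an independent uniform permutation $\sigma$, set
$$\hat P=\frac1n\sum_i\delta_{(X_i,Y_i)},\qquad \hat P^\sigma=\frac1n\sum_i\delta_{(X_i,Y_{\sigma(i)})},\qquad \hat Q=\frac1{n^2}\sum_{i,j}\delta_{(X_i,Y_j)}.$$
The ETIC statistic is $T_n=\bar S(\hat P,\hat Q)$, and its permuted version is $T_n^\sigma=\bar S(\hat P^\sigma,\hat Q)$. Both are finite whatever the tails of $P_{XY}$.

**The Permutation Test.** The test of level $\alpha$ rejects independence when
$$p_n:=\mathbb P(T_n^\sigma\ge T_n\mid\text{data})\le\alpha.$$
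We call it *consistent* against $P_{XY}$ if its power tends to one at every level, that is, if $p_n\to0$ in probability.

**Dual Representation.** For all functions $f,g$,
$$S(P,Q)\ge P[f]+Q[g]-\log\iint e^{f(z)+g(z')-c(z,z')}\,dP(z)\,dQ(z'). \tag{1}$$
Equality holds for the Schrödinger potentials, for which the integrand is the density of the optimal coupling (Peyré and Cuturi, 2019). This is true for any finite cost matrix. When $P=Q$, we may take $f=g=\log u_P$. Then, for $z$ in the support of $P$,
$$u_P(z)\int e^{-c(z,z')}u_P(z')\,dP(z')=1,\qquad S(P,P)=2P[\log u_P]. \tag{2}$$

**Tail Classes.** Let $R_1,R_2$ be independent random variables in $[0,\infty)$, with tails $\bar F_j(t)=\mathbb P(R_j>t)$. The class $\mathcal P(R_1,R_2)$ consists of all laws $P_{XY}$ such that
$$\mathbb P(\|X\|>t)\le\bar F_1(t),\qquad\mathbb P(\|Y\|>t)\le\bar F_2(t)\qquad(t\ge0).$$
The dependence between $X$ and $Y$ is unrestricted. Define
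$$\Lambda(s,t)=\mathbb E\big[(R_1\wedge R_2\wedge t)^2\,;\ R_1\vee R_2>s\big],$$
so that $(\star)$ reads $\Lambda(s,e^s)\to0$. Splitting according to whether $R_1\wedge R_2$ exceeds $e^s$ gives
$$\Lambda(s,e^{e^s})\le\Lambda(s,e^s)+\Lambda(e^s,e^{e^s}). \tag{3}$$

**Remark 1.** Liu et al. allow a regularization $\varepsilon>0$ and cost weights $1/\lambda_1,1/\lambda_2$. Their statistic is $\varepsilon$ times ours, computed from $X/\sqrt{\varepsilon\lambda_1}$ and $Y/\sqrt{\varepsilon\lambda_2}$. By (3) and monotonicity in $R_1,R_2$, condition $(\star)$ is unchanged by such rescalings. Theorems 1 and 5 therefore hold for every fixed choice of these parameters.

## 3 Main Results

**The Exact Criterion.**

**Theorem 1.** *The following are equivalent.*

1. *Condition $(\star)$ holds.*
2. *$T_n\to0$ in probability under every product law in $\mathcal P(R_1,R_2)$.*
3. *The test is consistent against every dependent law in $\mathcal P(R_1,R_2)$.*

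*If $(\star)$ fails, the class contains a dependent law for which $p_n\to1$ in probability along a subsequence.*

Sufficiency rests on two deterministic inequalities. The first shows that heavy tails cannot hide dependence from the observed statistic.

**Proposition 2.** *For all finitely supported $P,Q$ and all $\omega$,*
$$\bar S(P,Q)\ge\tfrac18\,e^{-\|\omega\|^2/2}\,|\chi_P(\omega)-\chi_Q(\omega)|^2.$$

The second bounds the effect of extreme observations through their smaller coordinate. Put $\phi_s(z)=m(z)^2\,\mathbf 1\{\|x\|\vee\|y\|>s\}$.

**Proposition 3.** *For any sample, let $G$ be the set of indices with $\|X_i\|\vee\|Y_i\|\le s$. Let $T_G$ be the ETIC statistic of this subsample, with $T_\emptyset=0$. Then*
$$T_n\le\frac{|G|^2}{n^2}\,T_G+8\hat P[\phi_s]+8\hat Q[\phi_s]+4\sqrt{1-|G|/n}.$$

**A Dimension-Free Power Bound.** We measure the strength of dependence by
$$\Delta=\sup_\omega e^{-\|\omega\|^2/4}\,|\chi_{P_{XY}}(\omega)-\chi_{P_X\otimes P_Y}(\omega)|.$$
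Characteristic functions determine laws on a separable Hilbert space, so $\Delta>0$ exactly when $X$ and $Y$ are dependent.

**Theorem 4.** *Let $P_{XY}\in\mathcal P(R_1,R_2)$ and $0<s\le n$. Then*
$$\mathbb E[T_n^\sigma\wedge1]\le\beta_n(s):=\frac{2e^{24s^2}}{\sqrt n}+49\sqrt{\Lambda(s,n)}+4\sqrt{\bar F_1(s)+\bar F_2(s)}.$$
*If $\Delta>0$, then $\mathbb E[p_n]\le144\,(\beta_n(s)+1/n)/\Delta^2$.*

Under $(\star)$, inequality (3) gives $\beta_n(\log\log n)\to0$. The power then tends to one uniformly over all laws in the class with $\Delta$ bounded below.

**Necessity.** In our counterexample, $X$ and $Y$ are never both nonzero. The nonzero values of $X$ lie in many orthogonal directions, arranged in blocks of rapidly increasing norm. At a suitable sample size, the regularization erases the earlier blocks, the later blocks have not been sampled, and the current block behaves as in unregularized transport. On that block, the observed sample is strictly *cheaper* to transport than a permuted one.

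**Remark 2.** Replacing the unsampled blocks by zero gives laws on finite-dimensional spaces, with $\Delta$ bounded below and power tending to zero. So $(\star)$ is also the exact condition for uniform consistency over Euclidean spaces of all dimensions.

**Cauchy Marginals.** For power tails, the threshold is already visible on the real line.

**Theorem 5.** *Let $a,b>0$ with $a+b=2$. Let $\mu,\nu$ have even densities on $\mathbb R$, bounded above and below by positive multiples of $(1+|x|)^{-1-a}$ and $(1+|y|)^{-1-b}$. For $E=[-K_1,K_1]\times[-K_2,K_2]$ and $0<\rho<1$, let*
$$dP_{XY}=\big(1+\rho\,\mathrm{sgn}(xy)\,\mathbf 1_E(x,y)\big)\,d\mu(x)\,d\nu(y).$$
*Then $P_{XY}$ has marginals $\mu,\nu$, and $1/p_n$ is bounded in probability. In particular, the test is not consistent against $P_{XY}$.*

For example, two standard Cauchy variables can have the same sign 99% of the time while the $p$-value fails to tend to zero. The reason is that a random permutation, with probability bounded below, creates a pair whose coordinates are both large multiples of $\sqrt n$. That one pair outweighs the dependence inside $E$.

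## 4 Examples

**Moment Conditions.** By dominated convergence, $\mathbb E(R_1\wedge R_2)^2<\infty$ implies $(\star)$. The test is therefore consistent if $\mathbb E\|Y\|^2<\infty$ and $X$ is arbitrary. When $a+b=2$ we have $(R_1\wedge R_2)^2\le R_1^aR_2^b$, so it is also consistent if $\mathbb E\|X\|^a$ and $\mathbb E\|Y\|^b$ are finite. The case $a=b=1$ is that of finite means.

**Power Tails.** If $\bar F_1(t)\asymp t^{-a}$ and $\bar F_2(t)\asymp t^{-b}$, then $(\star)$ holds exactly when $a+b>2$. Thus Student marginals whose degrees of freedom sum to more than two always give a consistent test. By Theorem 5, this fails when the sum equals two.

**The Boundary.** Condition $(\star)$ is strictly weaker than $\mathbb E(R_1\wedge R_2)^2<\infty$. Take $t_1=2$ and $t_{k+1}=\exp\exp t_k$, and let each $R_j$ equal $t_k$ with probability $1/(t_k\sqrt k)$, and zero otherwise. Then $\mathbb E(R_1\wedge R_2)^2\ge\sum_k1/k=\infty$, while $\Lambda(s,e^s)=O(1/k)$ for $t_{k-1}\le s<t_k$.

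It is strictly stronger than $t^2\bar F_1(t)\bar F_2(t)\to0$. Indeed,
$$\Lambda(s,e^s)\ge s^2\bar F_1(s)\bar F_2(s)+\int_s^{e^s}2t\,\bar F_1(t)\bar F_2(t)\,dt,$$
and the integral tends to infinity when both tails are of order $1/(t\sqrt{\log t})$.

**Other Costs.** The costs $\|x-x'\|^p$ with $0<p\le2$, and $1-e^{-\|x-x'\|^2}$, are squared Hilbert distances after a continuous injective embedding (Schoenberg, 1938). Theorem 4 applies to the embedded data. For $p=1$ in both coordinates, it suffices that $\mathbb E(\|X\|\wedge\|Y'\|)<\infty$, where $Y'$ is a copy of $Y$ independent of $X$. Using the bounded cost in just one coordinate makes the test consistent against every dependent law.

**Conclusion.** Because the two measures compared by ETIC share their marginals, a light tail in one variable compensates for a heavy tail in the other. Condition $(\star)$ describes this compensation exactly for tail classes. We have not characterized consistency for each individual pair of marginals in a fixed dimension.

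## References

- Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 2005.
- M. Catalano and H. Lavenant. Measures of dependence based on Wasserstein distances. arXiv:2510.06034, 2025.
- S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.
- J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- P. Ghosal, M. Nutz and E. Bernton. Stability of entropic optimal transport and Schrödinger bridges. *J. Funct. Anal.*, 2022.
- Z. Goldfeld, K. Kato, G. Rioux and R. Sadhu. Limit theorems for entropic optimal transport maps and the Sinkhorn divergence. *Electron. J. Stat.*, 2024.
- A. González-Sanz and S. Hundrieser. Weak limits for empirical entropic optimal transport: beyond smooth costs. arXiv:2305.09745, 2023.
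- A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf and A. Smola. A kernel statistical test of independence. *NIPS*, 2007.
- W. Hoeffding. A combinatorial central limit theorem. *Ann. Math. Statist.*, 1951.
- B. Landa, R. Coifman and Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM J. Math. Data Sci.*, 2021.
- L. Liu, S. Pal and Z. Harchaoui. Entropy regularized optimal transport independence criterion. *AISTATS*, 2022. arXiv:2112.15265.
- R. Lyons. Distance covariance in metric spaces. *Ann. Probab.*, 2013.
- G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.
- T. Móri and G. Székely. The earth mover's correlation. *Ann. Univ. Sci. Budapest. Sect. Comput.*, 2020.
- T. G. Nies, T. Staudt and A. Munk. Transport dependency: optimal transport based dependency measures. arXiv:2105.02073, 2021.
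- G. Peyré and M. Cuturi. Computational optimal transport. *Found. Trends Mach. Learn.*, 2019.
- P. Rigollet and A. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.
- T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé and G. Peyré. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.
- T. Staudt and S. Hundrieser. Convergence of empirical optimal transport in unbounded settings. arXiv:2306.11499, 2023.
- G. Székely, M. Rizzo and N. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.*, 2007.

## A Properties of ETIC

The proofs use Lemmas 6–9, which are stated and proved in Appendix E.

*Proof of Proposition 2.* Work in the finite-dimensional span of $\omega$ and the two supports. Let $W\sim\mathcal N(0,2I)$, so that $e^{-c(z,z')}=\mathbb E\,e^{i\langle W,z-z'\rangle}$. Put $A_P(w)=P[u_Pe^{i\langle w,\cdot\rangle}]$ and $D=A_P-A_Q$. By (2),
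$$\mathbb E|A_P(W)|^2=1,\qquad\mathbb E|A_P(W+\omega)|^2\le1,\qquad\mathbb E\big[A_P(W+\omega)\overline{A_P(W)}\big]=\chi_P(\omega),$$
and likewise for $Q$.

Taking $f=\log u_P$ and $g=\log u_Q$ in (1) gives $\mathbb E[A_P(W)\overline{A_Q(W)}]\ge e^{-\bar S(P,Q)}$. Hence
$$d^2:=\mathbb E|D(W)|^2\le2\big(1-e^{-\bar S(P,Q)}\big)\le2\bar S(P,Q).$$
Now write
$$\chi_P(\omega)-\chi_Q(\omega)=\mathbb E\big[A_P(W+\omega)\overline{D(W)}\big]+\mathbb E\big[D(W+\omega)\overline{A_Q(W)}\big].$$
The first term has modulus at most $d$.

For the second, let $L_\omega(w)=e^{\langle w,\omega\rangle/2-\|\omega\|^2/4}$ be the density of the law of $W+\omega$ relative to that of $W$. The term equals $\mathbb E[D(W)\overline{A_Q(W-\omega)}L_\omega(W)]$. Since $L_\omega^2=e^{\|\omega\|^2/2}L_{2\omega}$,
$$\mathbb E\big[|A_Q(W-\omega)|^2L_\omega(W)^2\big]=e^{\|\omega\|^2/2}\,\mathbb E|A_Q(W+\omega)|^2\le e^{\|\omega\|^2/2}.$$
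Cauchy–Schwarz gives $|\chi_P(\omega)-\chi_Q(\omega)|\le2e^{\|\omega\|^2/4}d$, and the claim follows. ∎

*Proof of Proposition 3.* Fix the sample and let $(I,J)$ be uniform on $\{1,\dots,n\}^2$. Put $\xi=\|X_I\|\vee\|X_J\|$ and $\eta=\|Y_I\|\vee\|Y_J\|$. Consider the partition
$$E_0=\{\xi\vee\eta\le s\},\qquad E_1=E_0^c\cap\{\eta\le\xi\},\qquad E_2=E_0^c\cap\{\xi<\eta\},$$
with probabilities $w_0,w_1,w_2$. Let $P_l$ and $Q_l$ be the laws of $(X_I,Y_I)$ and $(X_I,Y_J)$ given $E_l$. Then $\hat P=\sum w_lP_l$ and $\hat Q=\sum w_lQ_l$.

Each $E_l$ is symmetric in $I$ and $J$, so $P_l$ and $Q_l$ share both marginals. Applying Lemma 7 to the smaller coordinate gives
$$w_1\bar S(P_1,Q_1)+w_2\bar S(P_2,Q_2)\le4\,\mathbb E\big[(\xi\wedge\eta)^2;E_0^c\big].$$
The variable $(\xi\wedge\eta)^2\mathbf 1_{E_0^c}$ equals one of the four numbers $\phi_s(X_i,Y_j)$ with $i,j\in\{I,J\}$. Its mean is therefore at most $2\hat P[\phi_s]+2\hat Q[\phi_s]$.

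Also, $w_0=|G|^2/n^2$ and $\bar S(P_0,Q_0)=T_G$. With $\delta=1-|G|/n$ we have $w_1+w_2\le2\delta$, so
$$\mathsf H(w)\le(1-w_0)+\sqrt{w_1}+\sqrt{w_2}\le4\sqrt\delta.$$
Lemma 6 completes the proof. ∎

We record an unregularized version. Match $(X_I,Y_J)$ with $(X_I,Y_I)$ when $\eta\le\xi$, and with $(X_J,Y_J)$ otherwise. By the same symmetry this couples $\hat Q$ with $\hat P$, and each move has length at most $2(\xi\wedge\eta)$. Thus, for any sample,
$$\mathrm{OT}(\hat P,\hat Q)\le8\hat P[m^2]+8\hat Q[m^2]. \tag{4}$$

## B Consistency of the Test

*Proof of Theorem 4.* Write $\Lambda=\Lambda(s,n)$. We may assume $\Lambda\le1$ when proving the first bound. For $s\le t\le n$,
$$t\,\min\{\bar F_1(t),\bar F_2(t)\}\le\sqrt{t^2\bar F_1(t)\bar F_2(t)}\le\sqrt\Lambda. \tag{5}$$

*Step 1. The tail terms.* By (5) with $t=n$, outside an event of probability at most $\sqrt\Lambda$, either all the $\|X_i\|$ or all the $\|Y_j\|$ are at most $n$. In that case $\phi_s$ agrees with $\psi:=\phi_s\wedge n^2$ on the support of $\hat Q$.

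The function $\psi$ is nondecreasing in each norm, so $\mathbb E\psi(X_i,Y_j)\le\Lambda$ for $i\ne j$. For $i=j$, (5) gives
$$\mathbb E\psi(X,Y)\le s^2+\int_s^n2t\,\mathbb P(m(X,Y)>t)\,dt\le s^2+2n\sqrt\Lambda.$$
Consequently $\mathbb E\hat P^\sigma[\psi]=\mathbb E\hat Q[\psi]\le3\sqrt\Lambda+s^2/n$.

*Step 2. The bounded subsample.* Apply Proposition 3 to the permuted sample. Given the data, $G$ and $\sigma(G)$, the restriction of $\sigma$ to $G$ is a uniform bijection onto $\sigma(G)$. By Lemma 8, the term $|G|^2T_G/n^2$ has mean at most $e^{24s^2}/\sqrt n$. Moreover, $\mathbb E[1-|G|/n]\le\bar F_1(s)+\bar F_2(s)$. Therefore
$$\mathbb E[T_n^\sigma\wedge1]\le\sqrt\Lambda+\frac{e^{24s^2}}{\sqrt n}+16\Big(3\sqrt\Lambda+\frac{s^2}n\Big)+4\sqrt{\bar F_1(s)+\bar F_2(s)}\le\beta_n(s).$$

*Step 3. Power.* Choose $\omega$ attaining at least half of the supremum that defines $\Delta$. The difference $\chi_{\hat P}(\omega)-\chi_{\hat Q}(\omega)$ involves three empirical characteristic functions, so it lies within $3/\sqrt n$ of its population value in $L^2$. Outside an event of probability at most $144/(n\Delta^2)$, the error is at most $\Delta/4$. Proposition 2 then gives $T_n\ge\Delta^2/128$. Since $\Delta\le2$, Markov's inequality yields
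$$\mathbb E[p_n]=\mathbb P(T_n^\sigma\ge T_n)\le\frac{144}{n\Delta^2}+\frac{128\,\beta_n(s)}{\Delta^2}.\qquad∎$$

*Proof of Theorem 1, sufficiency.* Under $(\star)$, (3) gives $\beta_n(\log\log n)\to0$. Theorem 4 then implies statement 3. It also implies statement 2, because $T_n\ge0$ has the same law as $T_n^\sigma$ under independence. ∎

## C Necessity of the Criterion

Assume that $(\star)$ fails. Both envelopes are then unbounded, by dominated convergence. After possibly exchanging the two variables, there are $\lambda>0$ and an unbounded set $\mathcal S$ such that, for $s\in\mathcal S$,
$$\Lambda_s:=\Lambda(s,e^s)\ge\lambda,\qquad\mathbb E\big[(R_2\wedge e^s)^2;\ R_1\ge R_2,\ R_1>s\big]\ge\Lambda_s/2. \tag{6}$$
Fix $\theta=10^{-4}$ and $\delta=\theta\lambda$.

### C.1 Construction of the Law

Set $s_0=0$, $n_k=\lceil e^{5s_k}\rceil$ and $\Gamma_k=\exp(2e^{2s_k})$. For $k\ge1$, choose first $r_k$ and then $s_k\in\mathcal S$ so large that
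$$r_k>16e^{s_{k-1}},\qquad s_k>r_k\vee\Gamma_{k-1},\qquad r_k^2\,\bar F_1(s_k)\le\frac{\lambda}{10k}, \tag{7}$$
$$\bar F_1(s_k)\vee\bar F_2(r_k)\le2^{-k}\min\big\{\theta^2,\ n_{k-1}^{-1},\ \bar F_1(e^{s_{k-1}}),\ \bar F_2(e^{s_{k-1}})\big\}. \tag{8}$$
We also require $2\sum_{l\ge1}e^{-\theta(lr_1/8)^2}\le\delta/2$.

Using independent auxiliary randomness, define two independent variables for each $k$.

- The variable $A_k$ equals $(R_1\wedge e^{s_k})\mathbf 1\{R_1>s_k\}$ with probability $\lambda/(2\Lambda_{s_k})$, and zero otherwise.
- Let $B_k^0$ be the largest power of $4$ not exceeding $R_2\wedge e^{s_k}$ if $R_2>r_k$, and zero otherwise. The variable $B_k$ equals $B_k^0$, $B_k^0/2$ or $0$ with probabilities $1/4$, $1/4$ and $1/2$.

By (6) and (7),
$$\mathbb E\big[(B_k^0)^2;\ R_1\ge R_2,\ R_1>s_k\big]\ge\tfrac1{16}\big(\tfrac12\Lambda_{s_k}-r_k^2\bar F_1(s_k)\big)\ge\Lambda_{s_k}/40.$$
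It follows that
$$\mathbb E(A_k\wedge B_k)^2\le\frac\lambda4,\qquad\mathbb E\big[B_k^2;\ B_k\le A_k,\ B_k\in4^{\mathbb N}\big]\ge\frac\lambda{320}. \tag{9}$$

Take disjoint finite subsets $\mathcal E_k$ of an orthonormal basis, with $|\mathcal E_k|\ge n_k^3\vee(\Gamma_k/\delta)$. Let $\mathbf e_k$ be uniform on $\mathcal E_k$ and independent of $A_k$. Away from zero, let $\mu$ be the sum over $k$ of the laws of $A_k\mathbf e_k$, and let $\nu$ be the sum of the laws of $B_k$. We call the $k$th summands *block $k$*. By (8), each sum has mass at most $\theta^2/2$. Place the remaining mass at zero.

These laws satisfy the tail bounds. Given $t\ge0$, let $k\ge1$ be the first index with $t<e^{s_k}$. By (8),
$$\mu(\|x\|>t)\le\tfrac12\bar F_1(t)+\tfrac12\sum_{j>k}\bar F_1(s_j)\le\bar F_1(t).$$
The same argument applies to $\nu$.

Let $P_{XY}$ be the coupling of $\mu$ and $\nu$ under which $X$ and $Y$ are never both nonzero. It is dependent and belongs to $\mathcal P(R_1,R_2)$.

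### C.2 Comparison of the Two Statistics

Take $n=n_k$ and let $k\to\infty$. With high probability:

- no observation comes from a block beyond the $k$th;
- the $X_i$ in block $k$ have distinct directions;
- in each coordinate, the proportion of nonzero observations is at most $\theta^2$.

We work on this event.

*Step 1. The earlier blocks of $X$ can be erased.* Write $X_i=\bar X_i+v_i$, where $v_i=X_i$ if $X_i$ lies in a block $j<k$, and $v_i=0$ otherwise. Let $\bar T_n,\bar T_n^\sigma$ be the statistics computed with $\bar X_i$ in place of $X_i$. We claim that
$$|T_n-\bar T_n|\vee|T_n^\sigma-\bar T_n^\sigma|\le\delta+o_P(1). \tag{10}$$

Regard each of the three transport problems in a statistic as a problem between uniform measures on sample indices or pairs of indices. Splitting repeated atoms in this way does not change its value. By orthogonality,
$$\|X_i-X_{i'}\|^2=\|\bar X_i-\bar X_{i'}\|^2+\|v_i\|^2+\|v_{i'}\|^2-2\langle v_i,v_{i'}\rangle.$$
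The terms $\|v_i\|^2+\|v_{i'}\|^2$ add the same constant to all three costs, so they cancel in the statistic.

For any one of the three problems, let $\pi_{ii'}$ be the joint law of the two $X$-indices under the optimal coupling for the erased data. Its row sums are $1/n$. Since $\langle v_i,v_{i'}\rangle\ge0$, restoring the last term can only lower the cost. By (1), applied with the potentials of the erased problem, it lowers the cost by at most
$$\mathcal R=\sum_{i,i'}\pi_{ii'}\big(e^{2\langle v_i,v_{i'}\rangle}-1\big).$$
It suffices to prove $\mathcal R\le\delta+o_P(1)$.

The optimal coupling treats indices at the same location identically. If $v_i\ne0$, then $\bar X_i=0$. In the self-transport of the paired sample, this gives $\pi_{ii}\le1/(nN_y)$, where $N_y$ is the multiplicity of the corresponding point $(0,y)$. In the other two problems it gives $\pi_{ii}\le1/(nN)$, where $N=|\{i:\bar X_i=0\}|$. There are at most $2s_k+2$ distinct values of $y$. The diagonal part of $\mathcal R$ is therefore at most $\Gamma_{k-1}(2s_k+2)/n\to0$.

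For the off-diagonal part, condition on everything except the directions of the $v_i$ within their blocks. This fixes $\pi$. A term is nonzero only if two directions coincide, so the conditional mean is at most $\max_j\Gamma_j/|\mathcal E_j|\le\delta$. The coincidence events for distinct unordered pairs are pairwise independent, so the conditional variance is at most
$$\Gamma_{k-1}^2\sum_{i<i'}(\pi_{ii'}+\pi_{i'i})^2\le2\Gamma_{k-1}^2/n\to0.$$
This proves (10). From now on, $\hat P,\hat P^\sigma,\hat Q$ refer to the erased data, and $\hat\mu,\hat\nu$ are their marginals.

*Step 2. The regularization can be removed.* Distinct values of $\bar X_i$ are at least $s_k$ apart. Distinct values of $Y_i$ are real and at least $r_1/8$ apart. For $z$ in the support of $\hat Q$ and large $k$,
$$\sum_{z'\in\operatorname{supp}\hat Q}e^{-\theta c(z,z')}\le\big(1+ne^{-\theta s_k^2}\big)(1+\delta/2)\le e^\delta.$$
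Lemma 9 and (10) give
$$T_n\le\mathrm{OT}(\hat P,\hat Q)+2\delta+o_P(1),\qquad T_n^\sigma\ge(1-\theta)\,\mathrm{OT}(\hat P^\sigma,\hat Q)-2\delta-o_P(1). \tag{11}$$

Put $U=\hat Q[m^2]$. For a function bounded by $e^{2s_k}$, its $\hat Q$-average is a V-statistic. It differs from the population product average by $O_P(e^{2s_k}/\sqrt n)=o_P(1)$. By (16) below, its $\hat P^\sigma$-average differs from its $\hat Q$-average by the same order. The earlier blocks of $Y$ contribute at most $r_k^2\bar F_1(s_k)\to0$ to the population mean of $m^2$. Hence (9) gives
$$U\le\frac\lambda4+o_P(1),\qquad\hat P^\sigma[m^2]=U+o_P(1),\qquad\hat Q\big[y^2;\ y\le\|x\|,\ y\in4^{\mathbb N}\big]\ge\frac\lambda{320}-o_P(1). \tag{12}$$

*Step 3. The permuted sample costs almost $2U$ or more.* If $x\ne x'$, the two vectors are orthogonal, so $c(z,z')\ge m(z)^2+m(z')^2$. In all cases $c(z,z')\ge(m(z)-m(z'))^2$. Thus
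$$c(z,z')\ge m(z)^2+m(z')^2-2m(z)m(z')\,\mathbf 1_F,\qquad F=\{x=x'\ne0,\ y'\ne0\}.$$
Let $\pi$ be any coupling of $\hat P^\sigma$ and $\hat Q$. An atom of $\hat P^\sigma$ with $x\ne0$ has mass $1/n$. At most $\hat\nu(y\ne0)/n\le\theta^2/n$ of this mass can be transported within $F$. So $\int_Fm(z)^2\,d\pi\le\theta^2\hat P^\sigma[m^2]$. Using $2m(z)m(z')\le m(z)^2/\theta+\theta m(z')^2$, we obtain
$$\mathrm{OT}(\hat P^\sigma,\hat Q)\ge(1-\theta)\big(\hat P^\sigma[m^2]+U\big)=2(1-\theta)U-o_P(1). \tag{13}$$

*Step 4. The observed sample costs strictly less than $2U$.* Every observed pair has a zero coordinate, so
$$\hat P-\hat Q=\sum_{x\ne0,\,y\ne0}\hat\mu_x\hat\nu_y\big(\delta_{(x,0)}+\delta_{(0,y)}-\delta_{(x,y)}-\delta_{(0,0)}\big).$$
For a term with $y\le\|x\|$, move $(x,0)$ to $(x,y)$ and $(0,y)$ to the origin. For the other terms, move $(0,y)$ to $(x,y)$ and $(x,0)$ to the origin. Leave all remaining mass in place. This coupling costs $2U$, and it leaves mass at least $\hat\nu_y/2$ in place at each $(0,y)$ with $y\ne0$.

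Now let $b\le e^{s_k}$ be a power of $4$. The mass moving from $(0,b)$ to the origin is
$$w_b=\hat\nu_b\,\hat\mu(\|x\|\ge b)\le\hat\nu_b/2.$$
Send it to $(0,b/2)$ instead, and send an equal amount of the stationary mass at $(0,b/2)$ to the origin. This saves $b^2/2$ per unit of mass. It can be done for mass at least $w_b-|\hat\nu_b-\hat\nu_{b/2}|$.

By construction $\nu_b=\nu_{b/2}$, so $\sum_bb^2|\hat\nu_b-\hat\nu_{b/2}|=O_P(e^{2s_k}/\sqrt n)=o_P(1)$. By (12),
$$\mathrm{OT}(\hat P,\hat Q)\le2U-\lambda/640+o_P(1). \tag{14}$$

*Step 5. Conclusion.* Combining (11)–(14),
$$T_n^\sigma-T_n\ge\frac\lambda{640}-4\theta U-4\delta-o_P(1)\ge\frac\lambda{1000}-o_P(1).$$
Hence $p_{n_k}\to1$ in probability, and statement 3 of Theorem 1 fails.

Steps 1–3 apply without change to a sample from $\mu\otimes\nu$. Since $U\ge\lambda/320-o_P(1)$, they give $T_n^\sigma\ge\lambda/200-o_P(1)$. Under this law $T_n$ and $T_n^\sigma$ have the same distribution, so statement 2 fails as well. ∎

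## D Cauchy Marginals

We prove Theorem 5. The marginals of $P_{XY}$ are $\mu$ and $\nu$ because the densities are even. In Steps 1–3, the sample is drawn from $\mu\otimes\nu$. This law gives the set $\{m>r\}$ mass $O(r^{-2})$.

*Step 1. Creating one pair far from both axes.* Put $t=\sqrt n$ and $\ell=t/\log n$, and fix an integer $A\ge1$. Let
$$\mathcal I=\{i:At\le X_i\le2At\},\qquad\mathcal J=\{j:At\le Y_j\le2At\},\qquad\kappa=|\mathcal I||\mathcal J|/n.$$
Both expected cardinalities tend to infinity, because $a,b<2$. Since $a+b=2$, there is $\kappa_A>0$ such that $\kappa\ge\kappa_A$ with high probability.

Draw $(i,j)$ uniformly from $\mathcal I\times\mathcal J$, independently of $\sigma$. Put $i^*=\sigma^{-1}(j)$, and obtain $\sigma'$ from $\sigma$ by exchanging its values at $i$ and $i^*$. The measures $\hat P^{\sigma'}$ and $\hat P^\sigma$ differ only in the atoms
$$z_1=(X_i,Y_j),\quad z_2=(X_{i^*},Y_{\sigma(i)})\qquad\text{versus}\qquad z_1'=(X_i,Y_{\sigma(i)}),\quad z_2'=(X_{i^*},Y_j).$$
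Let $\pi$ be the optimal coupling for $S(\hat P^{\sigma'},\hat Q)$. Call the points $(ut,0)$ and $(0,ut)$, for $u=0,\dots,2A$, *stations*. With high probability the following hold.

- (a) $|X_{i^*}|\vee|Y_{\sigma(i)}|\le\ell$.
- (b) $\pi[c]\le(\log n)^{3/2}$.
- (c) For each station, $\pi$ gives mass at least $1/n$ to pairs whose two points are within $2\ell$ of the station and whose source is neither $z_1$ nor $z_2$.

Claim (a) holds because $i^*$ and $\sigma(i)$ are each uniform given the data.

For (b), with high probability $m\le n^2$ on the support of $\hat Q$, and $(m\wedge n^2)^2$ has mean $O(\log n)$. Hence $\hat Q[m^2]$ and $\hat P^\sigma[m^2]$ are $O_P(\log n)$. By (a), so is $\hat P^{\sigma'}[m^2]$. Now combine (4) with $\pi[c]\le S(\hat P^{\sigma'},\hat Q)\le\mathrm{OT}(\hat P^{\sigma'},\hat Q)+\log n$.

For (c), the ball of radius $\ell$ around a station has $\mu\otimes\nu$-mass at least $c_An^{-(a\vee b)/2}/\log n$, for some $c_A>0$. With high probability $\hat P^\sigma$ gives it at least half this mass. By (b), the mass that $\pi$ moves farther than $\ell$ is at most $(\log n)^{7/2}/n$, which is of smaller order.

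*Step 2. The cost of that pair.* Let $V=t\,\hat Q[(m-t)_+]$. Its mean is bounded uniformly in $n$ and does not depend on $A$. We claim that, when (a)–(c) hold,
$$T_n^{\sigma'}\ge T_n^\sigma+A^2-A(18+6V)-o(1). \tag{15}$$
To prove this, we turn $\pi$ into a coupling of $\hat P^\sigma$ and $\hat Q$.

Let $\alpha_1,\alpha_2$ be the conditional laws of the destinations of $z_1,z_2$ under $\pi$. Write $\alpha_1=\alpha'+\alpha''$, where $\alpha'$ is the restriction to $\{|y|\le|x|\}$ and has mass $h$. Supply $\alpha'/n$ from $z_1'$ and $\alpha''/n$ from $z_2'$. For a destination $z$ of $\alpha'$,
$$c(z_1',z)-c(z_1,z)=(Y_{\sigma(i)}-y)^2-(Y_j-y)^2\le\ell^2-A^2n+6At\,m(z).$$
The same bound holds for $z_2'$ and $\alpha''$. Since $\alpha_1\le n\hat Q$, we have $\alpha_1[m]\le t(1+V)$. This part of the construction changes the cost by at most $-A^2+6A(1+V)+o(1)$.

Mass $(1-h)/n$ remains at $z_1'$ and mass $h/n$ at $z_2'$, while $\alpha_2/n$ remains to be supplied. Let $L=\lfloor X_i/t\rfloor$. Using (c), remove from $\pi$ a piece of mass $(1-h)/n$ at each station $(ut,0)$ with $0\le u\le L$. Then send

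- the remainder of $z_1'$ to the destinations of piece $L$;
- the sources of piece $u$ to the destinations of piece $u-1$, for $1\le u\le L$;
- the sources of piece $0$ to $(1-h)\alpha_2/n$.

Do the same along the vertical axis with the mass $h/n$ at $z_2'$.

For large $n$, moves of the first two kinds have length at most $2t$. Their total cost is at most $4(2A+1)\le12A$. Moves of the last kind start within $4\ell$ of $z_2$. By (b), their cost exceeds the former cost of $z_2$ by at most
$$\frac1n\Big(16\ell^2+8\ell\sqrt{n(\log n)^{3/2}}\Big)=o(1).$$

Viewed as laws on $n^3$ index triples, the old and new couplings have uniform marginals and agree except on mass $O(A/n)$. Their entropies, and hence their KL terms, differ by $O(A\log n/n)$. By Lemma 6, the self-transport costs of $\hat P^\sigma$ and $\hat P^{\sigma'}$ differ by $O(\log n/n)$. This proves (15).

*Step 3. The upper tail of the permutation law.* For $C\ge0$, let
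$$p_n(C)=\mathbb P(T_n^\sigma\ge T_n+C\mid\text{data}).$$
We show that $1/p_n(C)$ is bounded in probability.

Fix $\eta\in(0,1)$. By (15), we can choose $A$ so that $\mathbb P(T_n^{\sigma'}<T_n^\sigma+C)\le\eta^2/2$ for large $n$. Under independence, we also have $\mathbb P(p_n\le\eta)\le\eta$. By Markov's inequality, with probability at least $1-2\eta$,
$$\mathbb P(T_n^{\sigma'}\ge T_n+C\mid\text{data})\ge\eta/2.$$

Given the data and $(i,j)$, the permutation $\sigma'$ is uniform among those sending $i$ to $j$. Given only the data, its density relative to the uniform law is therefore $N/\kappa$, where $N(\tau)=|\tau(\mathcal I)\cap\mathcal J|$. Under the uniform law, $\mathbb E N^2\le\kappa+\kappa^2$. Cauchy–Schwarz gives
$$p_n(C)\ge\frac{\eta^2}{4(1+1/\kappa_A)}$$
with probability at least $1-2\eta-o(1)$, as required.

*Step 4. Reduction of the alternative to the null.* Now sample from $P_{XY}$. Permute uniformly the $Y$-values of the observations lying in $E$. Denote the resulting quantities by $\hat P^*$, $T_n^*$ and $p_n^*(C)$. The shuffled sample has the same $\hat Q$ and the same permutation distribution as the original one.

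The set of indices falling in $E$, and the observations outside $E$, have the same law as under $\mu\otimes\nu$. Condition on them, and suppose $M$ observations lie in $E$. Let $\xi,\xi'\in\{\pm1\}^M$ be their coordinate signs. The likelihood ratio of the shuffled sample to a null sample is
$$\frac1{M!}\sum_\tau\prod_{l=1}^M\big(1+\rho\,\xi_l\xi'_{\tau(l)}\big)=\sum_{r=0}^M\rho^r\binom Mr^{-1}e_r(\xi)\,e_r(\xi'),$$
where $e_r$ is the $r$th elementary symmetric polynomial. Under the null, the signs are independent and uniform. The summands are then orthogonal, with second moments $\rho^{2r}$.

An event of null probability $\eta$ thus has probability at most $\sqrt{\eta/(1-\rho^2)}$ for the shuffled sample. By Step 3, $1/p_n^*(C)$ is bounded in probability for every $C$. It remains to find a constant $C$ such that $T_n\le T_n^*+C$ with high probability, since then $p_n\ge p_n^*(C)$.

*Step 5. The effect of shuffling is bounded.* Let $f,g$ be the potentials for $S(\hat P,\hat Q)$ and let $\pi$ be the optimal coupling. Extend $f$ to the plane by $e^{-f(z)}=\hat Q[e^{g-c(z,\cdot)}]$. Then $f(z)-\|z\|^2$ is concave.

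Choose unit squares $D_1,\dots,D_4$, one in each region $\{\pm x>K_1,\ \pm y>K_2\}$. There are a fixed $\delta>0$ and a fixed ball $B$ such that, with high probability, $\hat P(D_l)\ge2\delta$ for all $l$ and $\hat Q(B^c)\le\delta$. Normalize the potentials by $\hat Q[e^g;B]=1$. Then $f\le\sup_{E\times B}c$ on $E$, and
$$\delta\le\pi(D_l\times B)\le\max_{D_l}e^f.$$
Each $D_l$ therefore contains a point where $f\ge\log\delta$. The convex hull of these four points contains $E$, so concavity bounds $f$ from below on $E$. Thus the oscillation of $f$ on $E$ is at most a constant $C_1$.

The measures $\hat P$ and $\hat P^*$ agree outside $E$. By (1),
$$S(\hat P,\hat Q)-S(\hat P^*,\hat Q)\le(\hat P-\hat P^*)[f]\le C_1.$$
Splitting both measures into their parts on $E$ and $E^c$, Lemma 6 gives
$$S(\hat P^*,\hat P^*)-S(\hat P,\hat P)\le(\operatorname{diam}E)^2+\log2.$$
Hence $T_n-T_n^*$ is bounded above by a constant with high probability. ∎

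## E Technical Lemmas

All measures in this section are finitely supported.

**Lemma 6.** *Let $P=\sum w_lP_l$ and $Q=\sum w_lQ_l$ be mixtures with the same weights. Then*
$$S(P,Q)\le\sum w_lS(P_l,Q_l)+\mathsf H(w),\qquad S(P,P)\ge\sum w_lS(P_l,P_l).$$
*Consequently $\bar S(P,Q)\le\sum w_l\bar S(P_l,Q_l)+\mathsf H(w)$.*

*Proof.* Draw $L$ with law $w$, and then $(Z,Z')$ from the optimal coupling of $P_L$ and $Q_L$. The first inequality follows from the mutual information bound $I(Z;Z')\le I(Z;Z'\mid L)+\mathsf H(w)$.

For the second, Jensen's inequality and (2) give
$$P_l\Big[\log\frac{u_{P_l}}{u_P}\Big]\le\log\iint u_{P_l}(z)\,e^{-c(z,z')}\,u_P(z')\,dP_l(z)\,dP(z')\le0.$$
The last step is Cauchy–Schwarz for the positive definite kernel $e^{-c}$, together with (2). Multiply by $2w_l$ and sum. ∎

**Lemma 7.** *If $P$ and $Q$ have the same $x$-marginal, then $\bar S(P,Q)\le2P[\|y\|^2]+2Q[\|y\|^2]$. The same holds with $x$ and $y$ exchanged.*

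*Proof.* Let $\mu$ be the common marginal, and let $(X,X')$ be optimal for $S(\mu,\mu)$. Conditionally independently, draw $Y$ given $X$ from $P$, and $Y'$ given $X'$ from $Q$. The mutual information of the two pairs is $I(X;X')$. Hence
$$S(P,Q)\le S(\mu,\mu)+2P[\|y\|^2]+2Q[\|y\|^2].$$
Dropping the $y$-coordinates from a coupling cannot increase its cost or its mutual information. So $S(P,P)$ and $S(Q,Q)$ are both at least $S(\mu,\mu)$. ∎

**Lemma 8.** *Fix a sample of size $n$ with $\|X_i\|\vee\|Y_i\|\le s$ for all $i$. Then $\mathbb E_\sigma T_n^\sigma\le e^{24s^2}/\sqrt n$.*

*Proof.* The statistic vanishes for $n=1$, so let $n\ge2$. For any array $\psi(X_i,Y_j)$, the average $\hat P^\sigma[\psi]$ has mean $\hat Q[\psi]$. Its variance is the mean square of the doubly centered array divided by $n-1$ (Hoeffding, 1951). Hence
$$\mathbb E_\sigma\big|(\hat P^\sigma-\hat Q)[\psi]\big|^2\le\frac{\hat Q[|\psi|^2]}{n-1}. \tag{16}$$

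Write $P=\hat P^\sigma$, $Q=\hat Q$, $u=u_Q$ and $K=8s^2$, so that $c\le K$ on the supports. Let
$$\gamma(z,z')=u(z)e^{-c(z,z')}u(z'),\qquad r(z')=P[\gamma(\cdot,z')].$$
By (2), $Q[\gamma(z,\cdot)]=1$, $Q[u]\ge1$ and $u\le e^K$. In particular $\gamma\le e^{2K}$.

Let $g$ be the potential on the side of $Q$ for $S(P,Q)$, and put $h=g-\log u$. Both $g$ and $\log u$ have oscillation at most $K$. By Jensen's inequality,
$$S(P,Q)=(P+Q)[\log u]+Q[h]-\int\log Q[\gamma(z,\cdot)e^h]\,dP(z)\le(P+Q)[\log u]+Q[h(1-r)].$$
By (1), $S(P,P)\ge2P[\log u]-(P[r]-1)$. Since $Q[1-r]=0$, we obtain
$$\bar S(P,Q)\le K\,Q[|r-1|]+\tfrac12(P[r]-1).$$

By (16), $\mathbb E_\sigma|r(z')-1|\le e^{2K}/\sqrt{n-1}$. With the Gaussian vector $W$ of Appendix A,
$$P[r]-1=\iint\gamma\,d(P-Q)\,d(P-Q)=\mathbb E_W\big|(P-Q)[ue^{i\langle W,\cdot\rangle}]\big|^2,$$
whose mean is at most $e^{2K}/(n-1)$ by (16). Finally, $(K+\frac12)e^{2K}/\sqrt{n-1}\le e^{3K}/\sqrt n$. ∎

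**Lemma 9.** *Let $P,Q$ be supported on a finite set $\mathcal Z$, and let $0<\theta<1$. Suppose that $\sum_{z'\in\mathcal Z}e^{-\theta c(z,z')}\le e^\delta$ for all $z\in\mathcal Z$. Then*
$$(1-\theta)\,\mathrm{OT}(P,Q)-\delta\le\bar S(P,Q)\le\mathrm{OT}(P,Q)+\delta.$$

*Proof.* Put $H=\frac12(\mathsf H(P)+\mathsf H(Q))$. Every coupling $\pi$ has mutual information $I(\pi)\le H$. By Jensen's inequality and $2\sqrt{P(z)Q(z')}\le P(z)+Q(z')$,
$$\theta\pi[c]+I(\pi)-H=\sum_{z,z'}\pi(z,z')\log\frac{\pi(z,z')\,e^{\theta c(z,z')}}{\sqrt{P(z)Q(z')}}\ge-\log\sum_{z,z'}\sqrt{P(z)Q(z')}\,e^{-\theta c(z,z')}\ge-\delta.$$
Thus $(1-\theta)\mathrm{OT}(P,Q)-\delta\le S(P,Q)-H\le\mathrm{OT}(P,Q)$. Apply this to the pairs $(P,Q)$, $(P,P)$ and $(Q,Q)$. ∎
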